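\documentclass[12pt,runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\IB}{\ensuremath{\ell\mathit{IB}}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}
\title{A Short Proof of Semi-Myopic Optimality for Packet Scheduling With Time Discounts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Semi-Myopic Optimality}
\institute{}
\maketitle

\begin{abstract}
We revisit online scheduling of packets with deadlines, where one packet can be sent per round and utility is discounted by a factor $\lambda\in[0,1]$ per round.
Let $\ell=\frac12(\lambda+\sqrt{\lambda^2+4})$.
Gafni and Yaish showed that no deterministic algorithm guarantees more than a $1/\ell$ fraction of the optimum, and that their memoryless immediacy-biased algorithm guarantees $\min\{1/\ell,\,1/(1+\lambda^3)\}$.
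It is therefore an optimal deterministic algorithm in the ``semi-myopic'' regime $\lambda\lesssim0.77$.

We give short, self-contained proofs of both bounds for all $\lambda\in[0,1]$.
For the guarantee, an induction that removes one or two rounds at a time replaces the original decomposition into chains.
For the impossibility result, an explicit sequence of weights replaces an implicitly defined one.
\end{abstract}

\section{Introduction}
We consider an allocator who receives weighted packets over time and may send one of them in each round.
Packets have deadlines, future arrivals are unknown, and weight collected in round $j$ is multiplied by $\lambda^j$.
The choice $\lambda=1$ gives classic packet scheduling, where the best deterministic guarantee is the inverse of the golden ratio \cite{hajek,vesely}.
For $\lambda=0$, nothing beats the greedy choice.

Gafni and Yaish \cite{gafni} introduced the discounted problem and settled its deterministic competitive ratio for $\lambda\lesssim0.77$.
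Their $\ell$-immediacy-biased algorithm (\IB) makes a single comparison per round, between the heaviest packet and the heaviest packet that is about to expire.
Its analysis, however, follows chains of decisions that can span the whole input and interleave with each other.
This suggests a question:
\begin{quote}
\emph{Can the guarantee of \IB\ be verified by looking only at its next one or two decisions?}
\end{quote}

\subsection{Our Contributions}
We show that it can, and obtain a short proof of the main result of \cite{gafni}.
The theorems are theirs, and our contribution is the proofs.
We do not treat their results on randomized algorithms.

\subsubsection*{Technique and Results}
The original proof compares \IB\ with one fixed optimal schedule.
When that schedule sends a packet that \IB\ has already sent, the proof moves back to the earlier round, and repeating this builds a ``reverse subchain''.
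There are four kinds of chains.
The last kind has five subcases, which attach outside rounds to a chain or merge two chains, and so must also rule out counting a round twice.

We instead track the \emph{residual optimum}: the most that a clairvoyant allocator could earn by taking over from \IB\ in the current round.
The first packet that this allocator sends is always available to \IB, so no chains arise.
To bound the drop in the residual optimum, we delete at most three entries of a schedule and move at most one packet into a vacated round.
The resulting inequalities telescope, so no round can be counted twice.
No assumption on ties or on the order of the optimal schedule is needed.

With $\ell_\lambda=\frac12(\lambda+\sqrt{\lambda^2+4})$, we prove the following for every $\lambda\in[0,1]$.
\begin{itemize}
\item \emph{The upper bound.}
Every deterministic algorithm has competitive ratio at most $1/\ell_\lambda$ (Theorem~\ref{thm:upper}).
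For general $\lambda$, the proof in \cite{gafni} defines the weights by a system of equations, proves that their ratios are monotone, and estimates the roots of a recurrence.
We write the weights down and sum geometric series.

\item \emph{The guarantee.}
For $\ell=\ell_\lambda$, the ratio of \IB\ is at least $\min\{1/\ell,\,1/(1+\lambda^3)\}$ (Theorem~\ref{thm:main}).
The same argument gives the bound of \cite{gafni} for an arbitrary threshold $\ell\ge1$ (Proposition~\ref{prop:general}).
All the work is in Lemma~\ref{lem:step}.
\end{itemize}
The two bounds meet for $\lambda\le\lambda^*\approx0.770018$ (Corollary~\ref{cor:regime}).

\subsection{Related Work}
The closest work is \cite{gafni}, which has the only earlier proofs of these results that we know of.
Besides the statements and the algorithm, we take from it the estimates $\lambda+1/\ell$ and $1+\lambda^3$, the observation that a delay of exactly two rounds is the delicate case, and the example in Corollary~\ref{cor:regime}.
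Everything we use is proved below.

Our method has undiscounted ancestors.
Li, Sethuraman, and Stein \cite{li} analyze instances with agreeable deadlines by editing the adversary's buffer so that it always equals the algorithm's.
Je\.z \cite{jez} phrases this through a clairvoyant schedule chosen afresh in every step, and our residual optimum is the discounted value of such a schedule.
Paying for two consecutive steps together appears in the charging schemes for $4$-bounded instances of Chin et al.~\cite{chin} and B\"ohm et al.~\cite{bohm}.
What we add is a set of edits that makes these ideas work for \IB\ with discounting and unrestricted deadlines.

The adversary in Theorem~\ref{thm:upper} has the standard form used for the golden-ratio bound \cite{hajek,chinfung}, as does the one in \cite{gafni}.
Perturbing the powers of the golden ratio $\varphi$ by a small multiple of the powers of $1+\varphi$ is a device we recall from the undiscounted literature (cf.~\cite{chinfung,chrobak}).
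We only adapt it to general $\lambda$.

\section{Model}
We use the model of \cite{gafni}, where packets are called \emph{transactions} and weights are called \emph{fees}.
There are rounds $0,\dots,T$, and in each of them an adversary $\psi$ broadcasts finitely many transactions.
A transaction $(t,\phi)$ has a time to live (TTL) $t\in\{1,2,\dots\}\cup\{\infty\}$ and a fee $\phi\ge0$.
If it is broadcast in round $i$, it is \emph{valid} in rounds $i,\dots,i+t-1$, and \emph{urgent} in the last of these.
It is \emph{available} to an algorithm if it is valid and the algorithm has not allocated it in an earlier round.
Transactions with equal parameters are still distinct objects.

In each round, an online algorithm allocates at most one available transaction, without knowing $T$ or the future broadcasts.

\begin{definition}[Utility and Competitive Ratio]
Fix $\lambda\in[0,1]$.
If $\ALG$ collects the fee $\phi_j$ in round $j$, its utility is $u(\ALG\mid\psi)=\sum_{j=0}^T\lambda^j\phi_j$, where $0^0=1$.
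Let $\OPT(\psi)$ be the largest utility attainable with knowledge of $\psi$.
The competitive ratio of $\ALG$ is
\[
R_{\ALG}=\inf_{\psi:\ \OPT(\psi)>0}\frac{u(\ALG\mid\psi)}{\OPT(\psi)}.
\]
\end{definition}

We assume that a dummy transaction $(1,0)$ is broadcast in every round, and regard idling as allocating it.
This changes no utility, and ensures that an urgent transaction is always available.

\section{The Deterministic Case}
The number $\ell_\lambda=\frac12(\lambda+\sqrt{\lambda^2+4})\ge1$ is the unique positive solution of
\begin{equation}\label{eq:golden}
\ell=\lambda+\frac1\ell .
\end{equation}
We begin with the limit that it places on all deterministic algorithms.

\begin{theorem}[Deterministic Upper Bound \cite{gafni}]\label{thm:upper}
Let $\lambda\in[0,1]$ and $\ell=\ell_\lambda$.
Every deterministic online algorithm $\ALG$ satisfies $R_{\ALG}\le1/\ell$.
\end{theorem}

\begin{proof}
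For $\lambda=0$ we have $\ell=1$ and there is nothing to prove.
Otherwise, fix $\varepsilon>0$ and set
\[
q=\frac{1+\ell}{\lambda},\qquad f_i=\ell^i+\varepsilon q^i .
\]
In each round $i<T$, the adversary broadcasts $(1,f_i)$ and $(2,f_{i+1})$.
It stops for good once $\ALG$ allocates a transaction of the second kind on arrival.
If this never happens, it broadcasts $(1,f_T)$ in round $T$.
As $\ALG$ is deterministic, this describes a fixed input.
Note that every transaction that is urgent in round $i$ has fee at most $f_i$.

\paragraph{Case I: The Adversary Never Stops.}
Then $\ALG$ earns at most $A=\sum_{i\le T}\lambda^if_i$.
Taking the best new transaction in each round earns
\[
B=\sum_{i<T}\lambda^if_{i+1}+\lambda^Tf_T\ \ge\ A-f_0+\lambda^Tf_T .
\]
Since $\lambda^if_i\sim\varepsilon(1+\ell)^i$, we have $A\to\infty$ and $\lambda^Tf_T/A\to\ell/(1+\ell)$ as $T\to\infty$.
The latter limit is at least $\ell-1$, because $\ell^2-1=\lambda\ell\le\ell$.
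We may thus fix $T$ in advance so that $B/A\ge\ell-\varepsilon$.

\paragraph{Case II: The Adversary Stops in Round $k<T$.}
Then $\ALG$ earns at most $A=\sum_{i<k}\lambda^if_i+\lambda^kf_{k+1}$, and $A\ge1$.
Taking the best new transaction in each round before $k$, and then both transactions of round $k$, earns
$B=\sum_{i<k}\lambda^if_{i+1}+\lambda^kf_k+\lambda^{k+1}f_{k+1}$.
Let $c=\varepsilon(q-\ell)>0$, so that $f_{i+1}-\ell f_i=cq^i$.
By \eqref{eq:golden},
\begin{align*}
B-\ell A
&=\sum_{i<k}\lambda^i(f_{i+1}-\ell f_i)-\frac{\lambda^k}{\ell}(f_{k+1}-\ell f_k)\\
&=c\left(\sum_{i<k}(1+\ell)^i-\frac{(1+\ell)^k}{\ell}\right)=-\frac c\ell .
\end{align*}
Hence $B/A\ge\ell-\varepsilon(q-\ell)/\ell$.

In both cases $R_{\ALG}\le A/B$, and letting $\varepsilon\to0$ completes the proof.
\qed
\end{proof}

\subsection{The Immediacy-Biased Algorithm}

\begin{definition}[The Algorithm \IB\ \cite{gafni}]
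Fix $\ell\ge1$.
In each round, let $\phi_{max}$ be the largest fee of an available transaction, and $\phi_{urg}$ the largest fee of an available urgent one.
If $\phi_{max}\ge\ell\,\phi_{urg}$, allocate a transaction of fee $\phi_{max}$.
Otherwise, allocate an urgent transaction of fee $\phi_{urg}$.
Ties are broken arbitrarily.
\end{definition}

\begin{theorem}[Guarantee of \IB\ \cite{gafni}]\label{thm:main}
Let $\lambda\in[0,1]$ and $\ell=\ell_\lambda$.
Then $R_{\IB}\ge\min\left\{\frac1\ell,\frac1{1+\lambda^3}\right\}$.
\end{theorem}

By \eqref{eq:golden}, the theorem is a special case of the next statement.\footnote{A threshold $0<\ell<1$ gives the same algorithm as $\ell=1$ and a larger $\rho$, so the statement extends to such thresholds as well.}

\begin{proposition}\label{prop:general}
Let $\lambda\in[0,1]$, $\ell\ge1$, and $\rho=\max\left\{\ell,\ \lambda+\frac1\ell,\ 1+\lambda^3\right\}$.
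Then $R_{\IB}\ge1/\rho$.
\end{proposition}

Fix an input, and let $a_i$ be the transaction that \IB\ allocates in round $i$.
Within sums and inequalities, a transaction stands for its fee.
We use only two properties of the algorithm, both immediate from its definition.
\begin{enumerate}
\item[(P1)] In round $i$, every available transaction has fee at most $\ell a_i$, and every available urgent one has fee at most $a_i$.
\item[(P2)] If $a_i$ is not urgent in round $i$, these bounds improve to $a_i$ and $a_i/\ell$, respectively.
\end{enumerate}

\begin{definition}[Residual Optimum]
An \emph{$i$-schedule} places distinct transactions, none of which is among $a_0,\dots,a_{i-1}$, in rounds $i,\dots,T$.
Each round holds at most one transaction, which must be valid in that round.
A fee $\phi$ placed in round $j$ contributes $\lambda^{j-i}\phi$ to the schedule's value.
The \emph{residual optimum} $V_i$ is the largest value of an $i$-schedule.
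In particular, $V_0=\OPT(\psi)$ and $V_{T+1}=0$.
\end{definition}

\begin{lemma}\label{lem:step}
For every round $i$, either
\[
V_i-\lambda V_{i+1}\le\rho\,a_i,
\]
or $i+2\le T$ and
\[
V_i-\lambda^2V_{i+2}\le\rho\,(a_i+\lambda a_{i+1}).
\]
\end{lemma}

\begin{proof}
Shift the round numbers so that $i=0$.
Let $S$ be a schedule attaining $V_0$, with empty rounds filled by dummies.
Write $a$ and $b$ for the transactions of \IB\ and of $S$ in round $0$.
Note that $b$ is available to \IB\ in that round.
We edit $S$ into a $k$-schedule for some $k\in\{1,2\}$.
The \emph{loss} in value, discounted to round $0$, is then an upper bound on $V_0-\lambda^kV_k$.

If $S$ does not use $a$ after round $0$, deleting $b$ gives a $1$-schedule, and the loss is $b\le\ell a$ by (P1).
So suppose that $S$ places $a$ in round $g\ge1$.
Then $a$ is not urgent in round $0$, so $b\le a$ by (P2).
Delete both $b$ and $a$.
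This gives a $1$-schedule in which round $g$ is vacant, at a loss of
\begin{equation}\label{eq:one}
b+\lambda^ga .
\end{equation}
We are done in each of the following situations.
\begin{itemize}
\item If $b$ is urgent in round $0$, then \eqref{eq:one} is at most $(1/\ell+\lambda)a$ by (P2).
\item If $g\ge3$, then \eqref{eq:one} is at most $(1+\lambda^3)a$.
\item If $b$ is valid in round $g$, place it there. The loss falls to $(1-\lambda^g)b+\lambda^ga\le a$.
\end{itemize}

Otherwise, $b$ is valid in round $1$ but not in round $g\le2$.
So $g=2$, and $b$ is urgent in round $1$.
Write $a'$ and $b'$ for the transactions of \IB\ and of $S$ in round $1$.
Neither $b$ nor $b'$ is the transaction $a$, so both are available to \IB\ in round $1$, and (P1) gives
\[
b\le a',\qquad b'\le\ell a'.
\]

\paragraph{Case I: $S$ Uses $a'$ After Round $2$.}
Move $a'$ to the vacant round $2$.
It is valid there, being valid in round $1$ and in a round after $2$.
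The move recovers at least $(\lambda^2-\lambda^3)a'\ge(\lambda^2-\lambda^3)b$.
We still have a $1$-schedule, and the loss is at most
\[
(1-\lambda^2+\lambda^3)\,b+\lambda^2a\le(1+\lambda^3)\,a .
\]

\paragraph{Case II: $S$ Does Not Use $a'$ After Round $2$.}
Delete $b'$ as well.
What remains avoids both $a$ and $a'$, so it is a $2$-schedule.
As $b\le a$, the loss is
\begin{equation}\label{eq:two}
b+\lambda b'+\lambda^2a\ \le\ a+\lambda b'+\lambda^2b .
\end{equation}
If $b'>a'$, then $b'$ is not the transaction $a'$, and by (P1) it is not urgent in round $1$.
Place it in the vacant round $2$.
The loss falls to at most
\[
a+\lambda\bigl((1-\lambda)b'+\lambda b\bigr)\le a+\lambda\ell a'\le\rho\,(a+\lambda a').
\]
If $b'\le a'$, average the bounds $\lambda^2b\le\lambda a$ and $\lambda^2b\le\lambda^2a'$ to see that \eqref{eq:two} is at most $(1+\frac\lambda2)(a+\lambda a')$.
This suffices, since $\rho\ge\frac12\left(\ell+\lambda+\frac1\ell\right)\ge1+\frac\lambda2$.
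\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:general}]
Starting from $V_{T+1}=0$, backward induction with Lemma~\ref{lem:step} gives
$V_i\le\rho\sum_{j=i}^T\lambda^{j-i}a_j$ for every $i$.
For $i=0$, this reads $\OPT(\psi)\le\rho\cdot u(\IB\mid\psi)$.
\qed
\end{proof}

It remains to locate the discount factors for which \IB\ meets the upper bound.
The polynomial $p(\lambda)=\lambda^5-\lambda^3+2\lambda^2-1$ increases strictly from $-1$ to $1$ on $[0,1]$.
Let $\lambda^*\approx0.770018$ be its root there.

\begin{corollary}[The Semi-Myopic Regime \cite{gafni}]\label{cor:regime}
Let $\ell=\ell_\lambda$.
If $0\le\lambda\le\lambda^*$, then $R_{\IB}=1/\ell$, and no deterministic algorithm has a larger ratio.
If $\lambda^*<\lambda\le1$, then $R_{\IB}<1/\ell$.
\end{corollary}

\begin{proof}
A positive number $x$ is at most $\ell$ exactly when $x^2-\lambda x-1\le0$.
For $x=1+\lambda^3$, the left side equals $\lambda p(\lambda)$.
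So $1+\lambda^3\le\ell$ if and only if $\lambda\le\lambda^*$, and the first claim follows from Theorems~\ref{thm:upper} and~\ref{thm:main}.

For the second claim, let $T=3$.
Broadcast $(2,1)$ and $(4,1+\varepsilon)$ in round $0$, and $(1,1)$ and $(2,\ell)$ in round $1$.
Then \IB\ earns $1+\varepsilon+\lambda\ell$.
Allocating $(2,1),(1,1),(2,\ell),(4,1+\varepsilon)$ in this order earns at least
\[
1+\lambda+\lambda^2\ell+\lambda^3=(1+\lambda^3)+\lambda\ell^2>\ell\,(1+\lambda\ell).
\]
A small enough $\varepsilon>0$ gives the claim.
\qed
\end{proof}

\section{Discussion}

\subsubsection*{Why Two Rounds}
The second alternative of Lemma~\ref{lem:step} cannot be dropped.
Let $T=2$, broadcast $(2,1)$ and $(3,1+\varepsilon)$ in round $0$, and broadcast $(1,1)$ in round $1$.
Then $a_0=1+\varepsilon$, $V_0\ge1+\lambda+\lambda^2$, and $V_1=1$.
For $\lambda=\frac34$ and $\ell=\ell_\lambda$, this gives $V_0-\lambda V_1\ge1.5625$, whereas $\rho\approx1.443$.

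\subsubsection*{Larger Discount Factors}
Our proofs do not determine the best deterministic ratio for $\lambda^*<\lambda<1$.
By Corollary~\ref{cor:regime}, reaching $1/\ell_\lambda$ there would take a different allocation rule.
The residual optimum can be defined for any rule, and may help in analyzing candidates.

\end{document}
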